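# Overfitted Partial Envelopes: Limiting Distributions and the Exact Loss of Efficiency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Existing limit theorems for the partial envelope estimator assume that the fitted dimension is the true one. We obtain the limiting distribution of the global maximum likelihood estimator at every fitted dimension not below the true one. For a fixed number $r$ of responses, the result allows errors with finite fourth moments, arbitrary eigenvalue multiplicities and local departures from the model. Under normal errors we find the limiting covariance matrix. If, in addition, the envelope offers a gain and the fitted dimension is strictly between the true dimension and $r$, the limit is not normal and the residual bootstrap is inconsistent.

We also let $r\to\infty$ with $r/n\to0$, holding the material parameters fixed. With normal errors, one predictor of interest and spherical immaterial variation, a fit with $k$ superfluous dimensions retains in the limit the fraction $1/(k+1)^2$ of the envelope gain. A single superfluous dimension then forfeits three quarters of it.

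*Some key words:* Bootstrap, Dimension reduction, Envelope model, Semicircle law, Tangent cone.

## 1. INTRODUCTION

Su & Cook (2011) adapted the envelopes of Cook et al. (2010) to regressions in which only some coefficients are of interest. Their setting is the model

$$Y=\mu+\beta_1X_1+\beta_2X_2+\varepsilon, \tag{1}$$

where $Y\in\mathbb R^r$, the predictors $X_1\in\mathbb R^{p_1}$ and $X_2\in\mathbb R^{p_2}$ are non-random and centred, and $\varepsilon$ has mean 0 and covariance matrix $\Sigma>0$. The partial envelope is the smallest reducing subspace of $\Sigma$ containing $\operatorname{span}(\beta_1)$. We write $u$ for its dimension and $d$ for the dimension used in fitting. Their main result, Proposition 1, gives normal limits for the coefficient estimators when the errors are normal, $r$ is fixed and $d=u$.

A model with $d>u$ is still correct, so choosing $d$ generously may seem a cheap precaution. In their simulations Su & Cook (2011, §4) found that their variance formula can then be much too small, and they recommended the residual bootstrap. In this article we extend their limit theorem to all $d\ge u$ and determine the price of the precaution. Under normal errors, the fraction of the gain that is lost depends on the immaterial eigenvalues only through their multiplicities. For fixed $d-u$ it is $O\{\log(r-u)/(r-u)\}$ when they are distinct. When they are equal it does not vanish as $r$ grows, and we find its exact limit.

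Section 2 reviews the estimator and earlier work. The limit theorems are in §3, the bootstrap is treated in §4, and §5 gives numerical values. Proofs are in the appendices.

## 2. PARTIAL ENVELOPES

Let $\tilde\beta_1$ be the least squares estimator from $n$ observations on (1), and let $S$ be the residual covariance matrix with divisor $n$. Partition the sample covariance matrix $\hat\Delta$ of $X=(X_1^T,X_2^T)^T$ conformably and put $\hat\Delta_{1|2}=\hat\Delta_{11}-\hat\Delta_{12}\hat\Delta_{22}^{-1}\hat\Delta_{21}$. We assume throughout that $\hat\Delta\to\Delta>0$, and define $\Delta_{1|2}$ in the same way.

Let $\mathcal M_d$ be the set of pairs $(\beta',\Sigma')$, $\Sigma'>0$, for which some $d$-dimensional reducing subspace of $\Sigma'$ contains $\operatorname{span}(\beta')$. After $\mu$ and $\beta_2$ are profiled out, maximizing the normal likelihood amounts to minimizing

$$\ell(\beta',\Sigma')=\operatorname{tr}(\Sigma'^{-1}S)-\log|\Sigma'^{-1}S|-r+\operatorname{tr}\{\Sigma'^{-1}(\tilde\beta_1-\beta')\hat\Delta_{1|2}(\tilde\beta_1-\beta')^T\}$$

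over $\mathcal M_d$. The resulting estimator $\hat\beta_{1,d}$ is the projection of $\tilde\beta_1$ onto the fitted subspace, and $\hat\beta_{2,d}$ comes from regressing $Y-\hat\beta_{1,d}X_1$ on $X_2$ (Su & Cook, 2011, §3·2). The likelihood ratio statistic against the standard model is $\Lambda(d)=n\min_{\mathcal M_d}\ell$. We always mean a global minimizer, chosen measurably from $(\tilde\beta_1,S)$. If $S$ is singular we put $\hat\beta_{1,d}=\tilde\beta_1$.

Later work removed the normality assumption for several envelope estimators fitted at the true dimension (Su & Cook, 2012; Cook et al., 2013; Cook & Zhang, 2015). Su et al. (2016) let $r$ grow under sparsity, and Kwon & Zou (2023) let the number of predictors grow with $r$ fixed. Schott (2013) studied the likelihood ratio test of the dimension. For $d>u$, Zhang & Mai (2018) showed that the objective function improves by only $O_p(n^{-1})$, while Eck & Cook (2017) constructed weights under which overfitted estimators are asymptotically negligible. Jacobson & Zou (2022) found that the effective degrees of freedom of a predictor envelope can far exceed its dimension. We know of no earlier derivation of the limiting distribution for $u<d<r$.

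The difficulty is that $\mathcal M_d$ is not a manifold near the true parameter. In fixed dimension, general theory describes likelihood procedures at such points through projection onto a tangent cone (Chernoff, 1954; Geyer, 1994; Drton, 2009). We follow that principle. The work here lies in finding the cone, making the approximation uniform in $r$, and evaluating the projection.

## 3. OVERFITTED PARTIAL ENVELOPES

### 3·1. *Definitions*

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Projections are orthogonal, and $Q=I-P$, with matching subscripts and accents. Put $m=r-u$ and $k=d-u$. In coordinates,

$$\beta_1=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\sum_{i=1}^q\lambda_i\Gamma_i\Gamma_i^T, \tag{2}$$

where $(\Gamma,\Gamma_1,\ldots,\Gamma_q)$ is orthogonal, $\Gamma\in\mathbb R^{r\times u}$ spans the partial envelope and $\Gamma_i\in\mathbb R^{r\times m_i}$. The $\lambda_i$ are the distinct immaterial eigenvalues. They are allowed to be eigenvalues of $\Omega$ as well.

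The $u\times(p_1+u)$ matrix

$$K_i=\big(\eta\Delta_{1|2}^{1/2},\ (\Omega-\lambda_iI)\Omega^{-1/2}\big)$$

has rank $u$. Indeed, if $v^TK_i=0$ with $v\ne0$, then $\Gamma v$ is an eigenvector of $\Sigma$ orthogonal to $\operatorname{span}(\beta_1)$, and it could be removed from the envelope. Let the columns of $N_i\in\mathbb R^{(p_1+u)\times p_1}$ be an orthonormal basis of the null space of $K_i$, with $N_i=I$ if $u=0$. Let $L_i$ consist of the first $p_1$ rows of $N_i$, and put $H_i=\lambda_i^{1/2}L_i^T\Delta_{1|2}^{-1/2}$. Since $N_iN_i^T=I-K_i^T(K_iK_i^T)^{-1}K_i$,

$$D_i:=H_i^TH_i=\lambda_i\big[\Delta_{1|2}^{-1}-\eta^T\{\eta\Delta_{1|2}\eta^T+(\Omega-\lambda_iI)^2\Omega^{-1}\}^{-1}\eta\big].$$

The matrices $L_i$ and $D_i$ are nonsingular exactly when $\lambda_i$ is not an eigenvalue of $\Omega$.

A perturbation of $(\beta_1,\Sigma)$ is a pair $h=(b,s)$ with $b\in\mathbb R^{r\times p_1}$ and $s\in\mathbb R^{r\times r}$ symmetric. Its Fisher information norm is given by

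$$\|h\|_*^2=\|\Sigma^{-1/2}b\Delta_{1|2}^{1/2}\|_F^2+\tfrac12\|\Sigma^{-1/2}s\Sigma^{-1/2}\|_F^2 .$$

Define

$$x_i(h)=\lambda_i^{-1/2}\Gamma_i^T\big(b\Delta_{1|2}^{1/2},\ s\Gamma\Omega^{-1/2}\big),\qquad \xi_i(h)=x_i(h)N_i,\qquad G_i(h)=\lambda_i^{-1}\Gamma_i^Ts\Gamma_i .$$

Let $\mathcal P_k$ be the compact set of tuples $P=(P_1,\ldots,P_q)$, where $P_i$ is a projection in $\mathbb R^{m_i}$ and the ranks sum to $k$. Put

$$f(P;h)=\sum_{i=1}^q\big\{\|Q_i\xi_i(h)\|_F^2+\|Q_iG_i(h)P_i\|_F^2\big\},\qquad \Phi(P;h)=b-\sum_{i=1}^q\Gamma_iQ_i\xi_i(h)H_i. \tag{3}$$

Let $f_d(h)$ be the minimum of $f(\cdot\,;h)$ over $\mathcal P_k$, and let $\Phi_d(h)$ be the value of $\Phi(\cdot\,;h)$ at a minimizer.

The entries of the $x_i$, together with the above-diagonal entries of the $G_i$ in any orthonormal bases, are part of an orthonormal coordinate system for $\|\cdot\|_*$. Hence $f(P;h)$ is the squared distance from $h$ to the linear space $\mathcal C(P)=\{h':f(P;h')=0\}$. Projection onto $\mathcal C(P)$ changes $x_i$ to $x_i-Q_i\xi_iN_i^T$ and leaves $\Gamma^Tb$ alone, so its first component is $\Phi(P;h)$. Thus $\Phi_d(h)$ is the first component of a point nearest to $h$ in the closed cone $\mathcal C=\bigcup_{P\in\mathcal P_k}\mathcal C(P)$.

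### 3·2. *Maximum likelihood estimators*

The following deterministic lemma reduces maximum likelihood estimation to (3), uniformly in the number of responses. It is proved in Appendix 1.

LEMMA 1. *Fix $d\ge u$, $\eta$, $\Omega$, $\Delta_{1|2}$ and $\lambda_1,\ldots,\lambda_q$. Consider a sequence of problems of the form (2), in which $r\ge d$, the multiplicities and the bases may vary. Suppose that $\hat\Delta_{1|2}\to\Delta_{1|2}$ and*

$$(\tilde\beta_1,S)=(\beta_1,\Sigma)+\delta h,$$

*where $\delta\downarrow0$ and both components of $h$ are bounded in spectral norm. Then there are $\hat P\in\mathcal P_k$ such that*

$$f(\hat P;h)=f_d(h)+o(1),\qquad \frac{\hat\beta_{1,d}-\beta_1}{\delta}=\Phi(\hat P;h)+o(1),\qquad \frac{\Lambda(d)}{n\delta^2}=f_d(h)+o(1).$$

*The projection onto the fitted subspace is $\Gamma\Gamma^T+\sum_i\Gamma_i\hat P_i\Gamma_i^T+o(1)$.*

The superfluous directions therefore try to capture the noise $\xi_i$ that the correct fit would have discarded. They are held back only by the need to be nearly invariant under the $G_i$.

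### 3·3. *Asymptotic distributions*

In this section $r$ is fixed, and we use two conditions.

*Condition* 1. The largest squared norm of the $n$ predictor vectors is $o(n)$.

*Condition* 2. At sample size $n$ the coefficient of $X_1$ is $\beta_{1n}$, and the errors are independent with a common law $F_n$ having mean 0 and covariance matrix $\Sigma_n$. Moreover $F_n\to F$ weakly, $\int\|x\|^4dF_n\to\int\|x\|^4dF<\infty$, and

$$n^{1/2}(\beta_{1n}-\beta_1,\ \Sigma_n-\Sigma)\to h_0=(b_0,s_0).$$

No envelope structure is imposed on $(\beta_{1n},\Sigma_n)$, so weak signals and nearly tied eigenvalues are covered. Fixed parameters give $h_0=0$.

Let $Z$, $W$ and $Z'$ be independent centred normal matrices whose vectorizations have covariance matrices $\Delta_{1|2}^{-1}\otimes\Sigma$, $\operatorname{var}_F\{\operatorname{vec}(\varepsilon\varepsilon^T)\}$ and $\Delta_{22}^{-1}\otimes\Sigma$. Put $e=(Z,W)$.

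PROPOSITION 1. *Under Conditions 1 and 2, $Z_d(h_0)=\Phi_d(e+h_0)-b_0$ almost surely does not depend on the choice of minimizer. Jointly for $d=u,\ldots,r$,*

$$n^{1/2}(\hat\beta_{1,d}-\beta_{1n})\to Z_d(h_0),\qquad n^{1/2}(\hat\beta_{2,d}-\beta_2)\to Z'-Z_d(h_0)\Delta_{12}\Delta_{22}^{-1},\qquad \Lambda(d)\to f_d(e+h_0)$$

*in distribution. The first and second moments of the two normalized estimators also converge. Condition 1 is not needed for normal errors.*

Write $Z_d=Z_d(0)$ and $V_d=\operatorname{var}\{\operatorname{vec}(Z_d)\}$. Then $Z_r=Z$, and $V_r=\Delta_{1|2}^{-1}\otimes\Sigma$ belongs to the standard estimator.

PROPOSITION 2. *Let the errors be normal and the parameters fixed. Write $\xi_i=\xi_i(e)$, and let $P$ minimize $f(\cdot\,;e)$ over $\mathcal P_k$.*

(i) *The limit $Z_d$ has mean 0, and*

$$V_d=\Delta_{1|2}^{-1}\otimes\Sigma-\sum_{i=1}^q(1-c_i)\,D_i\otimes\Gamma_i\Gamma_i^T,\qquad c_i=\frac{E\|P_i\xi_i\|_F^2}{m_ip_1}. \tag{4}$$

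*The constants $c_i$ depend only on $p_1$, $k$ and $m_1,\ldots,m_q$.*

(ii) *For every real convex function $\psi$, $E\psi(Z_u)\le E\psi(Z_d)\le E\psi(Z_r)$.*

(iii) *If $u<d<r$, then $0<c_i<1$ for every $i$, and $Z_d$ is not normal unless $V_u=V_r$.*

(iv) *If the $m_i$ are equal, the $c_i$ have a common value $c$ and $V_d=(1-c)V_u+cV_r$. If every $m_i=1$, then $c\,mp_1$ is the expected sum of the $k$ largest of $m$ independent $\chi^2_{p_1}$ variables.*

When $d=u$ all $c_i$ vanish and (4) is the formula for $\hat\beta_1$ in Su & Cook (2011, Proposition 1), because their matrix $M(\Delta_{1|2})$ acts on the $i$th immaterial eigenspace as $\lambda_i^{-1}K_iK_i^T\otimes I_{m_i}$. Thus $D_i$ is the gain in that eigenspace and $c_i$ is the fraction of it lost by overfitting. Part (ii) shows that, at fixed parameters, the overfitted limit is never worse than the standard one under a convex loss.

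The limiting covariance matrix of $\hat\beta_{2,d}$ is

$$\Delta_{22}^{-1}\otimes\Sigma+(\Delta_{22}^{-1}\Delta_{21}\otimes I_r)V_d(\Delta_{12}\Delta_{22}^{-1}\otimes I_r).$$

This never exceeds its value under the standard model. The expression for $\hat\beta_2$ in the manuscript version of their proposition does not have that property, and in general differs from ours when $\Delta_{12}\ne0$.

When all $m_i=1$, each immaterial eigenvector enters the fit with limiting probability $k/m$, whatever its eigenvalue. Since $E\exp(\chi^2_{p_1}/4)=2^{p_1/2}$, Jensen's inequality and part (iv) give

$$c\le \frac{k(4\log m+2p_1\log2)}{mp_1}.$$

A few extra dimensions are then cheap when $m$ is large. Repeated eigenvalues change this conclusion.

### 3·4. *Many responses*

We now let $r$ grow with $n$. The realized gain over least squares in the $i$th immaterial eigenspace is the $p_1\times p_1$ matrix

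$$R_i(d)=(\tilde\beta_1-\beta_1)^T\Gamma_i\Gamma_i^T(\tilde\beta_1-\beta_1)-(\hat\beta_{1,d}-\beta_1)^T\Gamma_i\Gamma_i^T(\hat\beta_{1,d}-\beta_1).$$

For an integer $\kappa\ge0$, split $\kappa+p_1$ into $p_1$ positive integers $n_1,\ldots,n_{p_1}$ that differ by at most one, and define

$$\varphi_1(\kappa)=\sum_{a=1}^{p_1}n_a^{-1},\qquad \varphi_2(\kappa)=\sum_{a=1}^{p_1}n_a^{-2}.$$

PROPOSITION 3. *In (2), fix $p_1$, $p_2$, $d\ge u$, $\eta$, $\Omega$ and $\lambda_1,\ldots,\lambda_q$, and let $r\to\infty$, $r/n\to0$ and $m_i/r\to\alpha_i$. Let the errors be independent $N(0,\Sigma_n)$, where $\|\Sigma_n-\Sigma\|=o\{(r/n)^{1/2}\}$. Suppose that $(k_1,\ldots,k_q)$ is the unique minimizer of $\sum_i\alpha_i\varphi_1(k_i)$ over nonnegative integers with sum $k$; uniqueness is automatic if some $\alpha_i=1$. Then, in probability,*

$$\Lambda(d)/r\to\sum_{i=1}^q\alpha_i\varphi_1(k_i).$$

*For each $i$ such that $\alpha_i>0$ and $\lambda_i$ is not an eigenvalue of $\Omega$, also in probability,*

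$$\frac{n}{m_i}R_i(u)\to D_i,\qquad \frac1{p_1}\operatorname{tr}\{R_i(u)^{-1}R_i(d)\}\to\frac{\varphi_2(k_i)}{p_1}.$$

*In particular, if $p_1=1$, $\alpha_1=1$ and $\lambda_1$ is not an eigenvalue of $\Omega$, then*

$$\frac{R_1(d)}{R_1(u)}\to\frac1{(d-u+1)^2}. \tag{5}$$

The case $\alpha_1=1$ includes spherical immaterial variation, with or without finitely many spikes. The condition on $\Sigma_n$ shows that the ties need not be exact. If $\alpha_1=1$ and $k\le p_1$, the average fraction lost is $3k/(4p_1)$.

The constants come from the next lemma.

LEMMA 2. *Let $m\to\infty$ with $p_1$ and $\kappa$ fixed. Let $G$ be a random symmetric $m\times m$ matrix with $\|G\|\le2+o_p(1)$, whose empirical spectral distribution converges in probability to the semicircle law on $[-2,2]$. Let $(\xi,\zeta)\in\mathbb R^{m\times(p_1+1)}$, with last column $\zeta$, have independent $N(0,1/m)$ entries and be independent of $G$. For projections $P$ of rank $\kappa$ put*

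$$g(P)=\|Q\xi\|_F^2+\|QGP\|_F^2 .$$

*Then $\min_Pg(P)\to\varphi_1(\kappa)$. For any random projections $\hat P$ of rank $\kappa$ with $g(\hat P)\to\varphi_1(\kappa)$, we have $\|\hat Q\xi\|_F^2\to\varphi_2(\kappa)$ and $\zeta^T\hat Q\xi\to0$. All limits are in probability.*

### 3·5. *Selecting the dimension*

Because Proposition 1 holds jointly in $d$, it applies after dimension selection. Let $\hat d$ minimize $\Lambda(d)+ap_1d$ over $d=0,\ldots,r$, for a fixed $a>0$. Akaike's criterion has $a=2$.

COROLLARY 1. *Let the errors be normal, let $r$ and the parameters be fixed, and let every $m_i=1$. Then $n^{1/2}(\hat\beta_{1,\hat d}-\beta_1)$ converges in distribution to*

$$Z_u+\sum_i1(\|\xi_i\|^2>ap_1)\,\Gamma_i\xi_iH_i .$$

*This limit has covariance matrix $(1-c)V_u+cV_r$, where $c=\operatorname{pr}(\chi^2_{p_1+2}>ap_1)$.*

The limit has the thresholding form familiar from variable selection (Leeb & Pötscher, 2005). With $p_1=1$, Akaike's criterion gives $c\approx0{\cdot}57$, whatever the value of $r$.

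## 4. THE BOOTSTRAP

Fit the model with dimension $d$. Generate $n^*$ new responses by adding errors drawn with replacement from the residuals of that fit to its estimated mean function, and refit to obtain $\hat\beta^*_{1,d}$. The usual residual bootstrap has $n^*=n$ and keeps the original design. For other $n^*$, use centred designs of size $n^*$ that satisfy Condition 1 and have the same limit $\Delta$. The bootstrap law and covariance matrix are those of $(n^*)^{1/2}\operatorname{vec}(\hat\beta^*_{1,d}-\hat\beta_{1,d})$ given the data.

PROPOSITION 4. *Assume Condition 1. Let $r$, $d\ge u$ and the parameters be fixed, and let the errors have a fixed law with finite fourth moments.*

(i) *If $n^*\to\infty$ and $n^*/n\to0$, the bootstrap law and covariance matrix converge in probability to those of $\operatorname{vec}(Z_d)$.*

(ii) *Suppose that $n^*=n$, the errors are normal, $u<d<r$ and $V_u\ne V_r$. Then the bootstrap law and covariance matrix converge in distribution to nondegenerate random limits, so neither is consistent. For any $a\in\operatorname{span}(\Gamma_i)$ and $v\in\mathbb R^{p_1}$, the limit of the bootstrap variance of $n^{1/2}a^T\hat\beta_{1,d}v$ has support containing the whole interval*

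$$\big[\operatorname{var}(a^TZ_uv),\ \operatorname{var}(a^TZ_rv)\big].$$

At $d=u$ the map $\Phi_u$ is linear, and the proof shows that the usual bootstrap covariance matrix is consistent. Part (ii) shows that the recommendation of Su & Cook (2011, §4) does not carry over asymptotically to overfitted models. The mechanism is the one behind other bootstrap failures at irregular parameter values (Beran, 1997; Andrews, 2000), and the remedy in part (i) is the standard one (Bickel et al., 1997).

## 5. EXAMPLE

The simulation of Su & Cook (2011, §4) has $r=10$ and $p_1=u=1$. If its nine immaterial eigenvalues are distinct, Proposition 2(iv) with $d=2$ gives

$$c=\frac19\int_0^\infty\{1-\operatorname{pr}(\chi_1^2\le t)^9\}\,dt\approx0{\cdot}40 .$$

Each element of $\hat\beta_{1,2}$ then has an asymptotic standard deviation at least $0{\cdot}63$ times that of the standard estimator, however large the gain at $d=1$. This concerns the global maximizer; an algorithm that stops at a local maximum may behave differently.

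Next take normal errors, $p_1=u=q=1$, $\eta=\Omega=\Delta_{1|2}=1$ and $\lambda_1=10$, and let $r\to\infty$ with $r/n\to0$. The material coordinate is negligible by Lemma 1, so Proposition 3 gives

$$\frac nr\|\hat\beta_{1,d}-\beta_1\|^2\to10-\frac{810}{82\,d^2}$$

in probability. The limit is $0{\cdot}12$ for $d=1$, $7{\cdot}53$ for $d=2$ and $8{\cdot}90$ for $d=3$, against 10 for least squares. The model with $d=2$ has just one more parameter than the model with $d=1$, yet its squared error is more than 60 times as large.

## APPENDIX 1: MAXIMUM LIKELIHOOD ESTIMATORS

*Proof of Lemma* 1. Put $\theta=(\beta_1,\Sigma)$. Order symbols refer to the spectral norm, with constants that do not depend on $r$. For matrices of bounded rank they hold in the Frobenius norm as well. The eigenvalues of $\Sigma$ lie in a fixed finite set, so $\|\cdot\|_*$ is uniformly equivalent to the Frobenius norm. For $P\in\mathcal P_k$ write

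$$\bar P_i=\Gamma_iP_i\Gamma_i^T,\qquad \bar Q_i=\Gamma_iQ_i\Gamma_i^T,\qquad \Pi_0=\Gamma\Gamma^T+\sum_i\bar P_i .$$

*Step* 1. Suppose that $h'=(b,s)$ is bounded and $(\beta',\Sigma')=\theta+\delta h'\in\mathcal M_d$. We show that $h'$ is within distance $O(\delta)$ of some $\mathcal C(P)$.

Let $\Pi$ be a projection of rank $d$ that commutes with $\Sigma'$ and satisfies $\Pi^\perp\beta'=0$, where $\Pi^\perp=I-\Pi$. Then $\Pi^\perp\beta_1=O(\delta)$ and $\Pi\Sigma-\Sigma\Pi=O(\delta)$. Minimality of the envelope means that $(\eta,\Omega\eta,\ldots,\Omega^{u-1}\eta)$ has rank $u$. Hence $\Gamma=\sum_{j<u}\Sigma^j\beta_1C_j$ for fixed matrices $C_j$, and $\Pi^\perp\Gamma=O(\delta)$.

Each $\Gamma_i\Gamma_i^T$ is a fixed polynomial in $\Sigma$ multiplied by $I-\Gamma\Gamma^T$, so it commutes with $\Pi$ up to $O(\delta)$. Therefore $\Gamma_i^T\Pi\Gamma_j=O(\delta)$ for $i\ne j$, and the eigenvalues of $\Gamma_i^T\Pi\Gamma_i$ are within $O(\delta)$ of $\{0,1\}$. Rounding them gives projections $P_i$ with $\Pi=\Pi_0+O(\delta)$. Projections at distance less than one have equal rank, so $P\in\mathcal P_k$ for small $\delta$.

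Put $A_i=-\delta^{-1}\bar Q_i\Pi^\perp\Gamma$. Since $\bar Q_i\Pi^\perp=\bar Q_i+O(\delta)$ and $\Pi^\perp\bar P_i=O(\delta)$, the identities

$$\bar Q_i\Pi^\perp\beta'=0,\qquad \bar Q_i(\Pi^\perp\Sigma'-\Sigma'\Pi^\perp)\Gamma=0,\qquad \bar Q_i(\Pi^\perp\Sigma'-\Sigma'\Pi^\perp)\bar P_i=0$$

yield, after division by $\delta$,

$$\bar Q_ib=A_i\eta+O(\delta),\qquad \bar Q_is\Gamma=A_i(\Omega-\lambda_iI)+O(\delta),\qquad \bar Q_is\bar P_i=O(\delta). \tag{A1}$$

The first two relations say that $\Gamma_iQ_ix_i(h')=\lambda_i^{-1/2}A_iK_i+O(\delta)$. As $K_iN_i=0$, we get $Q_i\xi_i(h')=O(\delta)$. With the third relation this gives $f(P;h')=O(\delta^2)$.

*Step* 2. Conversely, let $h'=(b,s)\in\mathcal C(P)$ be bounded. We show that $(\beta',\Sigma')=\theta+\delta h'$ is within distance $O(\delta^2)$ of $\mathcal M_d$.

The rows of $Q_ix_i(h')$ lie in the row space of $K_i$. So (A1) holds without remainders for some bounded $A_i=\bar Q_iA_i$. Put

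$$B=\sum_iA_i\Gamma^T+\sum_{i\ne j}\frac{\bar Q_is\bar P_j}{\lambda_j-\lambda_i}.$$

Then $B=\Pi_0^\perp B\Pi_0$, $B\beta_1=\Pi_0^\perp b$ and $B\Sigma-\Sigma B=\Pi_0^\perp s\Pi_0$. Conjugating $\Pi_0$ by the orthogonal matrix $\exp\{\delta(B-B^T)\}$ gives a projection $\Pi=\Pi_0+\delta(B+B^T)+O(\delta^2)$ of rank $d$. It satisfies

$$\Pi^\perp\beta'=\delta(\Pi_0^\perp b-B\beta_1)+O(\delta^2)=O(\delta^2),$$

$$\Pi^\perp\Sigma'\Pi=\delta(\Pi_0^\perp s\Pi_0-B\Sigma+\Sigma B)+O(\delta^2)=O(\delta^2).$$

Both matrices have bounded rank, so $(\Pi\beta',\ \Pi\Sigma'\Pi+\Pi^\perp\Sigma'\Pi^\perp)\in\mathcal M_d$ is the required point.

*Step* 3. Along any sequence $(\beta',\Sigma')$ for which either $\ell(\beta',\Sigma')$ or $\|(\tilde\beta_1-\beta',S-\Sigma')\|_*$ tends to zero,

$$\ell(\beta',\Sigma')=\{1+o(1)\}\,\|(\tilde\beta_1-\beta',S-\Sigma')\|_*^2. \tag{A2}$$

Indeed, in either case the eigenvalues $\nu_j$ of $\Sigma'^{-1}S$ satisfy $\max_j|\nu_j-1|\to0$. Hence

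$$\sum_j(\nu_j-1-\log\nu_j)=\{\tfrac12+o(1)\}\,\|\Sigma'^{-1/2}(S-\Sigma')\Sigma'^{-1/2}\|_F^2 .$$

Also $\|\Sigma'-\Sigma\|\to0$. Replacing the weights $\Sigma'$ and $\hat\Delta_{1|2}$ by $\Sigma$ and $\Delta_{1|2}$ therefore changes each quadratic form by a factor $1+o(1)$.

*Step* 4. The matrices in $f$ have bounded rank, so $f_d(h)=O(1)$ and a point of $\mathcal C$ nearest to $h$ is bounded. Step 2 and (A2) give $\min_{\mathcal M_d}\ell\le\delta^2\{f_d(h)+o(1)\}$. Write the maximum likelihood estimator as $\theta+\delta\hat h$. By (A2),

$$\|h-\hat h\|_*^2=\frac{\Lambda(d)}{n\delta^2}+o(1)\le f_d(h)+o(1),$$

so $\hat h$ is bounded. Apply Step 1 to the fitted projection to obtain $\hat P$, and let $\pi$ be the projection onto $\mathcal C(\hat P)$. Then $\|\hat h-\pi\hat h\|_*=O(\delta)$, and

$$f_d(h)\le f(\hat P;h)+\|\pi h-\pi\hat h\|_*^2=\|h-\pi\hat h\|_*^2=\|h-\hat h\|_*^2+o(1)\le f_d(h)+o(1).$$

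Since $f(\hat P;h)\ge f_d(h)$, this proves the assertions about $f(\hat P;h)$ and $\Lambda(d)$, and shows that $\|\hat h-\pi h\|_*\to0$. The first component of $\pi h$ is $\Phi(\hat P;h)$. □

Since the sequence was arbitrary, the remainders are uniform over bounded $h$. They are therefore $o_p(1)$ when $h=O_p(1)$ in spectral norm.

## APPENDIX 2: PROOFS

*Proof of Proposition* 1. Uniqueness follows from a standard convexity argument; compare Geyer (1994, Proposition 4·2). The function

$$\|h\|_*^2-f_d(h)=\max_{h'\in\mathcal C}\{2\langle h,h'\rangle_*-\|h'\|_*^2\}$$

is finite and convex, and twice any nearest point is a subgradient. A finite convex function is differentiable almost everywhere, so the nearest point is unique for almost every $h$. The same argument in $b$ alone shows that, for every $s$, its first component is unique for almost every $b$. Since $Z$ has a density and is independent of $W$, $\Phi_d(e+h_0)$ is almost surely unique, even if $W$ is degenerate.

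Let $X^{(j)}$ and $\varepsilon_j$ belong to observation $j$, and put $U_n=n^{-1}\sum_j\varepsilon_jX^{(j)T}$. Then

$$S=n^{-1}\sum_j\varepsilon_j\varepsilon_j^T-\bar\varepsilon\bar\varepsilon^T-U_n\hat\Delta^{-1}U_n^T .$$

The fourth moments of $\bar\varepsilon$ and $U_n$ are $O(n^{-2})$, so the last two terms are $O(n^{-1})$ in $L^2$. Condition 2 makes $\|\varepsilon_j\|^4$ uniformly integrable. With Condition 1, the Lindeberg theorem gives

$$e_n=n^{1/2}(\tilde\beta_1-\beta_{1n},\ S-\Sigma_n)\to e,\qquad Z_n'=n^{-1/2}\sum_j\varepsilon_jX_2^{(j)T}\hat\Delta_{22}^{-1}\to Z'$$

jointly in distribution, with convergence of second moments. The three limits are uncorrelated because the predictors are centred and the residuals of $X_1$ on $X_2$ are orthogonal to $X_2$. For normal errors the linear statistics are exactly normal and independent of $S$, so Condition 1 is not needed.

Suppose that $h_n\to h$ and $f(P^{(n)};h_n)-f_d(h_n)\to0$. By compactness and continuity, every limit point of $P^{(n)}$ minimizes $f(\cdot\,;h)$. Thus $\Phi(P^{(n)};h_n)\to\Phi_d(h)$ whenever the latter is unique. Lemma 1 with $\delta=n^{-1/2}$ and the extended continuous mapping theorem now give the joint limits of $\hat\beta_{1,d}$ and $\Lambda(d)$. The remaining limit follows from

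$$n^{1/2}(\hat\beta_{2,d}-\beta_2)=Z_n'-n^{1/2}(\hat\beta_{1,d}-\beta_{1n})\hat\Delta_{12}\hat\Delta_{22}^{-1}.$$

For the moments, put $\tau=\|\tilde\beta_1-\beta_1\|+\|S-\Sigma\|$. We claim that $\|\hat\beta_{1,d}-\beta_1\|\le C\tau$ for some constant $C$, all large $n$ and all data. This is clear when $\tau=0$. If the claim failed, $\|\hat\beta_{1,d}-\beta_1\|/\tau$ would diverge along a sequence with $n\to\infty$. Since $\|\hat\beta_{1,d}\|\le\|\tilde\beta_1\|$, the ratio is at most $1+2\|\beta_1\|/\tau$, which forces $\tau\to0$. Lemma 1 with $\delta=\tau$ then shows that the ratio is bounded, a contradiction.

Convergence in distribution and of second moments makes $\|e_n\|_*^2$ and $\|Z_n'\|^2$ uniformly integrable. By the claim, so are the squared norms of both normalized estimators. □

The next lemma is used for Propositions 2 and 4.

LEMMA A1. *Let $r$ be fixed and $P^0\in\mathcal P_k$. There are points $h_t=(b_t,s_t)\in\mathcal C(P^0)$ with the following property. If $P$ minimizes $f(\cdot\,;h_t+h)$, then $Q_i\xi_i(h_t+h)\to Q_i^0\xi_i(h)$ as $t\to\infty$, uniformly over bounded $h$. Consequently $\Phi_d(h_t+h)-b_t\to\Phi(P^0;h)$.*

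*Proof.* Work in bases in which the $P_i^0$ are diagonal. Let $G_i^0$ be diagonal with distinct diagonal entries, and let the nonzero rows of $\xi_i^0$ be exactly those selected by $P_i^0$. The map $h\mapsto(\xi_i,G_i)_{i\le q}$ is onto, so we can choose $h_t$ with $\xi_i(h_t)=t\xi_i^0$ and $G_i(h_t)=t^2G_i^0$. Then $h_t\in\mathcal C(P^0)$, and

$$f(P;h_t+h)\le f(P^0;h_t+h)=f(P^0;h)=O(1).$$

It follows that $Q_iG_i^0P_i=O(t^{-2})$, so $P_i$ is within $O(t^{-2})$ of a diagonal projection. It also follows that $Q_i\xi_i^0=O(t^{-1})$. For large $t$, that diagonal projection therefore selects every row selected by $P_i^0$. The total ranks agree, so $P_i=P_i^0+O(t^{-2})$, and $Q_i\{t\xi_i^0+\xi_i(h)\}=Q_i^0\xi_i(h)+O(t^{-1})$. □

*Proof of Proposition* 2. Under normal errors, $e$ is standard normal for $\|\cdot\|_*$. The $\xi_i$ therefore have independent standard normal entries. The $G_i=G_i(e)$ are symmetric, with independent centred normal entries of variance 1 above the diagonal and 2 on it. All these matrices are independent. The matrix $Z_u=Z-\sum_i\Gamma_i\xi_iH_i$ is a linear function of $\Gamma^TZ$ and the $x_i(e)(I-N_iN_i^T)$, so it is independent of them.

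Put $Y_i=P_i\xi_i$ and $Y_i'=Q_i\xi_i$. The nearest point is almost surely unique, so these are almost surely well-defined functions of $(\xi_j,G_j)_{j\le q}$. We have

$$Z_d=Z_u+\sum_i\Gamma_iY_iH_i,\qquad Z_r=Z_d+\sum_i\Gamma_iY_i'H_i. \tag{A3}$$

For orthogonal matrices $O_i$ and $O_i'$, the map $(\xi_i,G_i)\mapsto(O_i\xi_iO_i',\,O_iG_iO_i^T)$ preserves the joint law. It sends $(Y_i,Y_i')$ to $(O_iY_iO_i',\,O_iY_i'O_i')$. Signed permutations then show that the entries of all the $Y_i$ are centred and uncorrelated, and that those of $Y_i$ share the variance $c_i$. Hence $V_d=V_u+\sum_ic_iD_i\otimes\Gamma_i\Gamma_i^T$. At $d=r$ every $c_i=1$, and subtraction proves (i).

Since $Y_i^TY_i'=0$, the reflection in the column space of $Y_i$ sends $(Y_i,Y_i')$ to $(Y_i,-Y_i')$. After left multiplication by independent Haar orthogonal matrices, the two collections have the same law. By the invariance above, that multiplication changes neither law. Thus $E(Y_i'\mid Y_1,\ldots,Y_q)=0$. By (A3), $(Z_u,Z_d,Z_r)$ is a martingale, and Jensen's inequality gives (ii).

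Now let $0<k<m$. Choose $P^0$ with $Q_i^0\ne0$. By Lemma A1, $Y_i'\ne0$ on a nonempty open set of values of $e$, so $c_i<1$.

Fix a unit vector $w\in\mathbb R^{p_1}$, and put $x=\xi_iw$ and $y=Y_iw$. The event

$$\mathcal A=\Big\{\|\xi_i(I-ww^T)\|_F^2+\sum_{j\ne i}\|\xi_j\|_F^2+\sum_j\|G_j\|_F^2\le1\Big\}$$

has positive probability and is independent of $x$. On $\mathcal A$, any tuple whose $i$th projection fixes $x$ has $f\le1$. The minimizer therefore has $\|x-y\|\le1$, and

$$\operatorname{pr}(\|y\|>t)\ge\operatorname{pr}(\mathcal A)\operatorname{pr}(\|x\|>t+1)\qquad(t>0).$$

Thus $c_i>0$. Also $y$ is not normal, since otherwise it would be $N(0,c_iI)$ with $c_i<1$, contradicting this bound for large $t$.

If $V_u\ne V_r$, then $H_iv\ne0$ for some $i$ and $v$. Take $w=H_iv/\|H_iv\|$. Then $\Gamma_i^TZ_dv$ is the sum of a normal vector and the independent vector $\|H_iv\|y$. If the sum were normal, division of characteristic functions would make $y$ normal. This proves (iii).

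The first statement in (iv) follows by symmetry among the blocks. If every $m_i=1$, then $Q_iG_iP_i=0$, and the minimizer selects the $k$ largest $\|\xi_i\|^2$. □

For Lemma 2 we first solve a limiting problem. In the next two proofs write $p=p_1$. Let $\mathcal H$ be the space of square-summable $\mathbb R^p$-valued sequences indexed by $0,1,\ldots$. Let $T$ be the right shift, let $J=T+T^*$, and let $\Theta:\mathbb R^p\to\mathcal H$ place a vector in position 0. Then $T^*T=I$ and $TT^*=I-\Theta\Theta^*$. For a projection $P$ of finite rank put

$$g_\infty(P)=\|Q\Theta\|_F^2+\|QJP\|_F^2 .$$

It is classical that absolutely continuous spectrum obstructs approximate commutation, in trace norm, with finite-rank operators tending to the identity (Voiculescu, 1979). Here we need an exact bound at each rank.

LEMMA A2. *The minimum of $g_\infty$ over projections of rank $\kappa$ is attained and equals $\varphi_1(\kappa)$. Along any sequence of such projections with $g_\infty(P)\to\varphi_1(\kappa)$, we have $\|Q\Theta\|_F^2\to\varphi_2(\kappa)$.*

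*Proof.* The case $\kappa=0$ is immediate. Otherwise write $P=UU^*$, with $U:\mathbb R^\kappa\to\mathcal H$ an isometry. Put $A=U^*TU$, $C_1=QTU$ and $C_2=QT^*U$. Then

$$C_1^*C_1=I-A^TA,\qquad C_2^*C_2=I-AA^T-U^*\Theta\Theta^*U .$$

Let $z_1\ge\cdots\ge z_\kappa$ and $y_1\ge\cdots\ge y_\kappa$ be the singular values of $C_1$ and $C_2$. Set $y_j=1$ for $j\le0$ and $y_j=0$ for $j>\kappa$.

The matrices $A^TA$ and $AA^T$ have the same eigenvalues, and $U^*\Theta\Theta^*U$ has rank at most $p$. Weyl's inequality and $z_j\le1$ give $z_j\le y_{j-p}$ for $1\le j\le\kappa$. Taking traces gives

$$\|Q\Theta\|_F^2=p-\sum_{j=1}^\kappa(z_j^2-y_j^2). \tag{A4}$$

By von Neumann's trace inequality, $\|QJP\|_F^2=\|C_1+C_2\|_F^2\ge\sum_j(z_j-y_j)^2$. Adding and then telescoping,

$$g_\infty(P)\ge p-2\sum_{j=1}^\kappa y_j(z_j-y_j)=\sum_{j=1}^{\kappa+p}(y_{j-p}-y_j)^2+2\sum_{j=1}^\kappa y_j(y_{j-p}-z_j). \tag{A5}$$

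Every term of the last sum is nonnegative. The residue classes modulo $p$ divide $\{1,\ldots,\kappa+p\}$ into sets of sizes $n_1,\ldots,n_p$. In each class the differences $y_{j-p}-y_j$ sum to one, so their squares sum to at least $1/n_a$. Hence $g_\infty(P)\ge\varphi_1(\kappa)$.

Suppose that $g_\infty(P)\to\varphi_1(\kappa)$. Every difference in class $a$ must then tend to $1/n_a$, so $y_1,\ldots,y_\kappa$ have positive limits. The last sum in (A5) tends to zero, so $y_{j-p}-z_j\to0$ for $j\le\kappa$. By (A4),

$$\|Q\Theta\|_F^2=\sum_{j=\kappa-p+1}^{\kappa}y_j^2+o(1)\to\varphi_2(\kappa).$$

It remains to attain the bound. By taking a direct sum of projections of ranks $n_a-1$, it suffices to treat $p=1$ and $\kappa\ge1$. Now put $y_j=1-j/(\kappa+1)$ and $a_j=(1-y_j^2)^{1/2}$ for $0\le j\le\kappa$. Define real sequences $t_1,\ldots,t_\kappa,v_1,\ldots,v_\kappa$ as follows. At position 0, $t_\kappa$ equals $a_\kappa$ and all the others vanish. Later positions are determined, with $T^*$ the left shift, by

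$$\begin{gathered}T^*v_1=t_1,\qquad T^*t_\kappa=-y_\kappa v_\kappa,\\ T^*t_j=a_jt_{j+1}-y_jv_j,\qquad T^*v_{j+1}=y_jt_{j+1}+a_jv_j\qquad(1\le j<\kappa).\end{gathered}\tag{A6}$$

We check that these sequences are orthonormal. Let $\omega_l\in\mathbb R^{2\kappa}$ collect their values at position $l$. Then (A6) reads $\omega_{l+1}=M\omega_l$, where $MM^T=I-\omega_0\omega_0^T$. Therefore

$$\sum_{l<l'}\omega_l\omega_l^T=I-M^{l'}(M^{l'})^T .$$

As $\|M\|\le1$, it suffices to exclude eigenvalues of modulus one. A left eigenvector $w$ for such an eigenvalue satisfies $\|M^Tw\|=\|w\|$, so its $t_\kappa$-coordinate vanishes. The $v_\kappa$-column of the eigenvalue equation shows that its $v_\kappa$-coordinate vanishes too. Suppose that its $t_{j+1}$- and $v_{j+1}$-coordinates vanish. The $t_{j+1}$-column and $a_j>0$ then force the $t_j$-coordinate to vanish, and the $v_j$-column does the same for $v_j$. By induction $w=0$, so the sequences are orthonormal.

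From (A6), $t_1=T^*v_1$ and $t_{j+1}=T^*(a_jt_j+y_jv_{j+1})$ for $j<\kappa$. The sequences being shifted vanish at position 0. Hence $Tt_1=v_1$ and $Tt_{j+1}=a_jt_j+y_jv_{j+1}$. If $P$ projects onto the span of the $t_j$, then

$$QJt_j=(y_{j-1}-y_j)v_j=\frac{v_j}{\kappa+1},\qquad \|Q\Theta\|_F^2=1-a_\kappa^2=\frac1{(\kappa+1)^2}.$$

Thus $g_\infty(P)=1/(\kappa+1)$. □

*Proof of Lemma* 2. Let $\rho$ be the semicircle law. Its orthonormal polynomials satisfy $x\chi_l=\chi_{l+1}+\chi_{l-1}$, with $\chi_0=1$ and $\chi_{-1}=0$. They identify $\mathcal H$ with $L^2(\rho;\mathbb R^p)$, so that $J$ is multiplication by $x$ and $\Theta$ maps vectors to constant functions. Let $\mathcal T$ be the range of a minimizer in Lemma A2.

Fix $\epsilon\in(0,1)$. We claim that, with probability tending to one, there is an isometry $\mathcal U:\mathbb R^m\to\mathcal H$ whose range contains $\mathcal T$ and for which

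$$\|\mathcal U\xi-\Theta\|\le\epsilon,\qquad \|\mathcal UG-J\mathcal U\|\le\epsilon. \tag{A7}$$

Partition $[-2,2]$ into finitely many intervals $I_a$ of positive length at most $\epsilon/4$. Assign each eigenvalue of $G$ to a nearest interval, and let $\Pi_a$ be the corresponding spectral projections. Then $\operatorname{rank}(\Pi_a)/m\to\rho(I_a)>0$ in probability. Conditioning on $G$ gives $\xi^T\Pi_a\xi\to\rho(I_a)I_p$ in probability.

Map the orthonormal columns of $\Pi_a\xi(\xi^T\Pi_a\xi)^{-1/2}$ to those of $\rho(I_a)^{-1/2}1_{I_a}\Theta$. Extend this to an isometry from the range of $\Pi_a$ into the functions supported on $I_a$, with range containing $1_{I_a}\mathcal T$. The target space is infinite-dimensional, so this is possible once $\operatorname{rank}(\Pi_a)\ge p+\kappa$. Let $\mathcal U$ be the direct sum of these maps. The first bound in (A7) follows from convergence of the Gram matrices. For the second, on the $a$th pieces both $G$ and $J$ are within $\epsilon/2$ of the same multiple of the identity, with probability tending to one. This proves the claim.

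For $P$ of rank $\kappa$ put $P'=\mathcal UP\mathcal U^*$. Then $Q'\mathcal U=\mathcal UQ$. By (A7), uniformly in $P$,

$$g(P)=g_\infty(P')+O(\epsilon),\qquad \|Q\xi\|_F^2=\|Q'\Theta\|_F^2+O(\epsilon).$$

The projection onto $\mathcal T$ is one of the $P'$. Since $\epsilon$ is arbitrary, Lemma A2 gives the limits of $\min g$ and $\|\hat Q\xi\|_F^2$.

Finally, replace one column $x$ of $\xi$ by $x\cos\vartheta+\zeta\sin\vartheta$, and call the new objective function $g^\vartheta$. The joint law of $(\xi,G)$ is unchanged, so $g^\vartheta(\hat P)\ge\min g^\vartheta=\varphi_1(\kappa)+o_p(1)$. Hence

$$o_p(1)\le g^\vartheta(\hat P)-g(\hat P)\le\sin(2\vartheta)\,\zeta^T\hat Qx+\sin^2(\vartheta)\|\zeta\|^2 .$$

Using $\vartheta$ and $-\vartheta$, we obtain $|\zeta^T\hat Qx|\le\frac12\tan\vartheta+o_p(1)$ for every $\vartheta\in(0,\pi/2)$. □

*Proof of Proposition* 3. Put $\delta=(r/n)^{1/2}$ and $h=\delta^{-1}(\tilde\beta_1-\beta_1,S-\Sigma)$. We use two facts about a $\nu\times m$ standard normal matrix $\mathcal X$, $m\le\nu$. First, its singular values lie within $m^{1/2}+t$ of $\nu^{1/2}$ with probability at least $1-2\exp(-t^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). Second, if $m\to\infty$ and $m/\nu\to0$, the spectral distribution of $(\nu/m)^{1/2}(\mathcal X^T\mathcal X/\nu-I)$ converges to the semicircle law on $[-2,2]$ (Bai & Yin, 1988).

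Suppose first that $\Sigma_n=\Sigma$. We may write $nS=\mathcal E^T\mathcal E$, where $\mathcal E$ has $\nu=n-p_1-p_2-1$ independent $N(0,\Sigma)$ rows and is independent of $\tilde\beta_1$. The first fact gives $h=O_p(1)$ in spectral norm.

The matrices $\mathcal X_i=\lambda_i^{-1/2}\mathcal E\Gamma_i$ and $\mathcal X_0=\mathcal E\Gamma\Omega^{-1/2}$ are independent and standard normal. Therefore

$$\Xi_i=\Big((n/\lambda_i)^{1/2}\Gamma_i^T(\tilde\beta_1-\beta_1)\hat\Delta_{1|2}^{1/2},\ \ (\mathcal X_i^T\mathcal X_i)^{-1/2}\mathcal X_i^T\mathcal X_0\Big)$$

is standard normal and independent of $\mathcal X_i$. Since $\|\mathcal X_i^T\mathcal X_i/n-I\|\to0$ in probability,

$$x_i(h)=r^{-1/2}\Xi_i+o_p(1),\qquad G_i(h)=(n/r)^{1/2}(\mathcal X_i^T\mathcal X_i/n-I)+o_p(1). \tag{A8}$$

For general $\Sigma_n$, multiply the errors by $\Sigma_n^{1/2}\Sigma^{-1/2}=I+o(\delta)$. This changes $h$ by $o_p(1)$, so (A8) still holds.

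If $\alpha_i=0$, block $i$ contributes $o_p(1)$ to $f$, uniformly over $\mathcal P_k$. If $\alpha_i>0$, it contributes $\alpha_ig(P_i)+o_p(1)$ uniformly, where $g$ is as in Lemma 2 with

$$\xi=m_i^{-1/2}\Xi_iN_i,\qquad G=(n/m_i)^{1/2}(\mathcal X_i^T\mathcal X_i/n-I).$$

The function $\varphi_1$ is strictly decreasing. So $k_i=0$ whenever $\alpha_i=0$, and the allocation $(k_1,\ldots,k_q)$ is feasible for large $r$. There are finitely many allocations, so Lemma 2 gives $f_d(h)\to\sum_i\alpha_i\varphi_1(k_i)$. Lemma 1 then gives the limit of $\Lambda(d)/r$.

By uniqueness of the allocation, the projections $\hat P_i$ in Lemma 1 have ranks $k_i$ with probability tending to one. Each block with $\alpha_i>0$ attains its own minimum up to $o_p(1)$. Writing $\xi_i=\xi_i(h)$, we conclude from Lemma 2 that $\|\hat Q_i\xi_i\|_F^2\to\alpha_i\varphi_2(k_i)$.

Write the first $p_1$ columns of $x_i(h)$ as $\xi_iL_i^T+\zeta_i$, where $\zeta_i$ consists of the first $p_1$ columns of $x_i(h)(I-N_iN_i^T)$. By (A8), each column of $\zeta_i$ is, up to $o_p(1)$, a fixed multiple of a $N(0,I/m_i)$ vector independent of $(\xi,G)$. Lemma 2 gives $\zeta_i^T\hat Q_i\xi_i\to0$. By Lemma 1,

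$$\delta^{-1}\lambda_i^{-1/2}\Gamma_i^T(\hat\beta_{1,d}-\beta_1)\Delta_{1|2}^{1/2}=\hat P_i\xi_iL_i^T+\zeta_i+o_p(1).$$

The same expression for $\tilde\beta_1$ equals $\xi_iL_i^T+\zeta_i$. Subtracting the two Gram matrices yields

$$\delta^{-2}R_i(d)=H_i^T\xi_i^T\hat Q_i\xi_iH_i+o_p(1).$$

For $d=u$ we have $\hat Q_i=I$ and $\xi_i^T\xi_i\to\alpha_iI$, so $\delta^{-2}R_i(u)\to\alpha_iD_i$. If $\lambda_i$ is not an eigenvalue of $\Omega$, then $H_i$ is nonsingular, and

$$\operatorname{tr}\{R_i(u)^{-1}R_i(d)\}=\alpha_i^{-1}\|\hat Q_i\xi_i\|_F^2+o_p(1)\to\varphi_2(k_i). \qquad\square$$

*Proof of Corollary* 1. By compactness of the Grassmann manifold, $\mathcal M_d$ is closed in the parameter space. For $d<u$ it excludes $(\beta_1,\Sigma)$, so (A2) shows that $\Lambda(d)\to\infty$ in probability.

For $d\ge u$, the limit of $\Lambda(d)$ is the sum of the $r-d$ smallest $\|\xi_i\|^2$. The limiting criterion is almost surely minimized uniquely, when $d-u$ is the number of indices with $\|\xi_i\|^2>ap_1$. Joint convergence in Proposition 1 gives the stated limit. Its covariance matrix follows as in Proposition 2, using

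$$E\{\chi^2_{p_1}1(\chi^2_{p_1}>t)\}=p_1\operatorname{pr}(\chi^2_{p_1+2}>t). \qquad\square$$

*Proof of Proposition* 4. The residuals $\hat\varepsilon_j$ have mean 0 and covariance matrix

$$\Sigma^*=S+(\tilde\beta_1-\hat\beta_{1,d})\hat\Delta_{1|2}(\tilde\beta_1-\hat\beta_{1,d})^T=S+O_p(n^{-1}).$$

Proposition 1 and Condition 1 give $\max_j\|\hat\varepsilon_j-\varepsilon_j\|\to0$ in probability. The empirical law of the residuals therefore converges in probability to $F$, weakly and with fourth moments. This is convergence in the Wasserstein metric of order four.

The bootstrap experiment has local parameter $h^*=(n^*)^{1/2}(\hat\beta_{1,d}-\beta_1,\ \Sigma^*-\Sigma)$. It converges in distribution to $h_0=0$ in case (i), and to $h_0=(Z_d,W)$ in case (ii). For non-random $h$, let $\mathcal L(h)$ and $V(h)$ be the law and covariance matrix of $\operatorname{vec}\{Z_d(h)\}$. Proposition 1 holds along every sequence satisfying Condition 2. By the extended continuous mapping theorem, the bootstrap law and covariance matrix converge in distribution to $\mathcal L(h_0)$ and $V(h_0)$. This proves (i).

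In case (ii), $e$ has full support. If $h\in\mathcal C$, every point of $\mathcal C$ nearest to $e$ lies within $2\|e-h\|_*$ of $h$. The support of $h_0=(\Phi_d(e),W)$ therefore contains $\mathcal C$. The map $\Phi_d$ is continuous almost everywhere and grows at most linearly, so $\mathcal L$ and $V$ are continuous by dominated convergence. Hence the supports of the two limits contain the closures of $\mathcal L(\mathcal C)$ and $V(\mathcal C)$.

Take $h_t$ from Lemma A1. Then $Z_d(h_t)\to\Phi(P^0;e)$ pointwise. Because $h_t\in\mathcal C$, the norm of $Z_d(h_t)$ is bounded by a fixed multiple of $\|e\|_*$, so the convergence also holds in $L^2$. The limit is normal, whereas $\mathcal L(0)$ is not, by Proposition 2(iii). Thus $\mathcal L(h_0)$ is nondegenerate.

Write $a=\Gamma_iw$. Since $0<k<m$, we can choose $P^0$ with $P_i^0w=0$, and we can also choose it with $P_i^0w=w$. Then $a^T\Phi(P^0;e)v$ equals $a^TZ_uv$ and $a^TZ_rv$, respectively. The cone $\mathcal C$ is connected, so the support of the limiting bootstrap variance contains the whole interval between the two variances. That interval has length $\|a\|^2v^TD_iv$, which is positive for some $i$, $a$ and $v$ because $V_u\ne V_r$. □
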